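# The Least Change Secant Update of a Matrix Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we find the smallest change, in the Frobenius norm, to a square factor of a positive definite Hessian approximation that makes the approximation satisfy the secant equation. When $y^Ts>0$, the new factor is unique and nonsingular, and it is obtained from one scalar equation. In general it does not give the BFGS update. We prove that the resulting method, with Wolfe line searches, converges r-linearly on uniformly convex $C^2$ functions from any starting point and positive definite matrix. Uniform convexity cannot be dropped: from suitable starting data, the method with exact line searches converges to a nonstationary point of a strictly convex polynomial in three variables. We also show that weighted forms of the problem generate every update strictly between the BFGS and the DFP.

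## 1. Introduction and Background

In 1980, Dennis and Schnabel [7] showed how to obtain the BFGS update by applying Broyden's update to a matrix factor. Let $H_c=L_cL_c^T$ be a positive definite approximation to the Hessian of $f:R^n\to R$, let $s$ be the current step, and let $y$ be the resulting change in the gradient, with $y^Ts>0$. One wants a square matrix $J_+$, close to $L_c$, for which $H_+=J_+J_+^T$ satisfies $H_+s=y$. Their procedure takes the matrix nearest $L_c$ that sends an undetermined vector $v$ to $y$, and then fixes $v$ by requiring $J_+^Ts=v$.

The stated aim of this procedure is to disturb $L_c$ as little as possible, but only its first stage is a minimization. It is natural to ask what happens if we actually solve

$$\min_{J\in R^{n\times n}}\|J-L_c\|_F\quad\text{subject to}\quad JJ^Ts=y. \tag{1.1}$$

The answer can be far from the BFGS. For example, take

$$L_c=\begin{pmatrix}\epsilon&0\\1&1\end{pmatrix},\quad s=\begin{pmatrix}1\\0\end{pmatrix},\quad y=\begin{pmatrix}\epsilon^2\\0\end{pmatrix},\quad J=\begin{pmatrix}\epsilon/\sqrt2&-\epsilon/\sqrt2\\1&1\end{pmatrix}.$$

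Then $J$ is feasible and within $\epsilon$ of $L_c$. The BFGS update is $\mathrm{diag}(\epsilon^2,1)$, and every factor of it is at least $\sqrt2-1$ from $L_c$.

We will solve (1.1) and compare the resulting method with the standard ones, for which a good deal is known. Powell proved convergence on convex $C^2$ functions with bounded level sets, for the DFP with exact line searches [11] and for the BFGS with Wolfe line searches [12]. Byrd, Nocedal and Yuan [4] extended the second result to the convex Broyden class, with the DFP excluded. Liu, Wang, Wen, Yuan and Zhang [10] recently showed that the DFP with Wolfe line searches can fail even on uniformly convex $C^2$ functions. Thus a least change property and hereditary positive definiteness do not by themselves ensure convergence.

Problem (1.1) asks for the projection of $H_c$ onto the secant equation in the Bures–Wasserstein metric [2]. Projections onto other sets in this metric are studied in [1]. Other measures of change, such as those of Fletcher [8], Dennis and Wolkowicz [6], and the determinant-based divergences of Kanamori and Ohara [9], lead to sized or unsized members of the Broyden class. We know of no earlier treatment of (1.1).

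In Section 2, we derive the solution. In Section 3, we show that the new method converges on uniformly convex functions with Wolfe line searches. The proof makes no use of determinants, and its bound does not deteriorate as the initial matrix approaches singularity. Section 4 shows that both of Powell's theorems are nevertheless false for this method.

Section 5 is devoted to weighting matrices. Weights that satisfy the secant equation lead to the usual sufficient condition for superlinear convergence, for any sequence of steps with summable secant errors. The unweighted update lacks this property. We do not settle whether the unweighted method, when it generates its own steps, is superlinearly convergent on uniformly convex functions.

## 2. The Least Change Factor from a Scalar Equation

In this section, we show that the solution to (1.1) is $TL_c$ for a symmetric positive definite $T$. This form is suggested by the theory of the Bures–Wasserstein metric [2], but we will not need that theory.

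Problem (1.1) is unchanged when $s$ and $y$ are multiplied by the same nonzero scalar, so we take $|s|=1$, where $|\cdot|$ is the Euclidean norm. We will use the notation

$$P=I-ss^T,\quad \eta=y^Ts,\quad q=Py,\quad h=s^TH_cs,\quad p=PH_cs,\quad G=PH_cP.$$

For $b\perp s$ and $\delta>0$, let

$$w=s+b,\qquad T=P+\frac{ww^T}{\delta}. \tag{2.1}$$

**Lemma 2.1:** The matrices $T^{-1}$ given by (2.1) are exactly the symmetric positive definite matrices $S$ with $PSP=P$, and $\det T=1/\delta$. If $H_c$ is any symmetric matrix and $\eta>0$, then $TH_cTs=y$ if and only if

$$(G+\delta\eta I)b=\delta q-p \tag{2.2}$$

and

$$\delta^2\eta=w^TH_cw=h+2p^Tb+b^TGb. \tag{2.3}$$

In this case,

$$TH_cT=G-zz^T+\frac{yy^T}{\eta},\qquad z=\frac{q-\eta b}{\sqrt\eta}. \tag{2.4}$$

**Proof:** Multiplication shows that

$$T^{-1}=P-sb^T-bs^T+(\delta+|b|^2)ss^T.$$

With $\delta$ unrestricted, the right side is the general symmetric matrix whose block on $s^\perp$ is the identity. The Schur complement of that block is $\delta$. This proves the first statement.

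Since $Ts=w/\delta$,

$$TH_cTs=\frac{p+Gb}{\delta}+\frac{w^TH_cw}{\delta^2}\,w.$$

Equating this to $y$ along $s$ gives (2.3), and the remaining components then give (2.2). Finally, (2.2) says that $PH_cw/\delta=\sqrt\eta\,z$, so

$$TH_cT=G+\sqrt\eta\,(zw^T+wz^T)+\eta ww^T.$$

This is (2.4), because $z+\sqrt\eta\,w=y/\sqrt\eta$. ∎

**Theorem 2.2:** Let $L_c$ be nonsingular, $H_c=L_cL_c^T$, and $y^Ts>0$. Then (2.2)–(2.3) has exactly one solution with $b\perp s$ and $\delta>0$, and $J_+=TL_c$ is the unique solution to (1.1). The matrix $H_+=J_+J_+^T$ is positive definite and is given by (2.4), and $\det H_+=\det H_c/\delta^2$.

**Proof:** The function

$$F(b)=\eta|b|^2-2q^Tb+2\sqrt{\eta\,(s+b)^TH_c(s+b)} \tag{2.5}$$

is smooth and uniformly convex on $s^\perp$, so it has exactly one stationary point. If $\delta>0$ is defined by (2.3), then $\nabla F(b)=0$ is (2.2).

Now $J_+$ is feasible by Lemma 2.1. Let $S=T^{-1}$. Since $P(I-S)P=0$, we can write $I-S=s\lambda^T+\lambda s^T$ for a vector $\lambda$. Hence $\mathrm{tr}((I-S)JJ^T)=2\lambda^Ty$ for every feasible $J$. Using $L_c=SJ_+$, we obtain

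$$\|J-L_c\|_F^2=\mathrm{tr}\big((J-J_+)^TS(J-J_+)\big)+\text{constant}$$

on the feasible set. Since $S$ is positive definite, $J_+$ is the only minimizer. The rest follows from Lemma 2.1. ∎

We will call $H_+$ the *least change factor update*. It can be computed as follows.

**Least Change Factor Procedure**

1. Use (2.2) to express $b$ in terms of $\delta$, and find the positive root $\delta$ of (2.3).
2. Set $J_+=TL_c$.

The correction $J_+-L_c$ has rank at most two. After an $O(n^3)$ reduction of $G$ to tridiagonal form, each trial value of $\delta$ costs $O(n)$ operations.

## 3. Self-Correction and Convergence for Uniformly Convex Functions

In this section, we consider the iteration

$$x_{k+1}=x_k+s_k,\qquad s_k=-\alpha_kH_k^{-1}g_k,\qquad y_k=g_{k+1}-g_k, \tag{3.1}$$

where $g_k=\nabla f(x_k)\ne0$, $\alpha_k>0$, and $H_{k+1}$ is the least change factor update of $H_k$. The Wolfe conditions, with $0<c_1<c_2<1$, are

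$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k. \tag{3.2}$$

They imply $y_k^Ts_k>0$, so the update is defined.

We need to show that the angle between $s_k$ and $-g_k$ is not too often near a right angle. Like Byrd and Nocedal [3], we use a function of $H_k$ that is bounded below and falls at each bad step. Their function is $\mathrm{tr}\,H-\ln\det H$. Ours is the squared distance to a multiple of the identity.

**Lemma 3.1:** Let the hypotheses of Theorem 2.2 hold, with $|s|=1$ and $|y|^2\le M\eta$. Let $\Phi(H)=\|H-7MI\|_F^2$ and $\cos\theta=h/|H_cs|$. Then

$$\Phi(H_+)\le\Phi(H_c)-M\eta+729M^2\cos^2\theta. \tag{3.3}$$

**Proof:** Let $\nu=|q|^2/\eta$, so that $\eta+\nu\le M$. By (2.4), $PH_+P=G+D$, where

$$D=bu^T+ub^T,\qquad u=q-\tfrac12\eta b.$$

Set

$$t=\mathrm{tr}\,D=2b^Tq-\eta|b|^2,\qquad r=s^TH_cw/\delta,\qquad m=t+2r.$$

By (2.3) and the Cauchy–Schwarz inequality, $r^2\le h\eta$. By (2.2) and (2.3),

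$$\delta^2\eta=\delta r+b^T(p+Gb)=\delta\,(r+b^Tq-\eta|b|^2),$$

and so

$$m=2\delta\eta+\eta|b|^2\ge2\delta\eta>0. \tag{3.4}$$

We also have

$$|u|^2=\eta\left(\nu-\tfrac12t-\tfrac14\eta|b|^2\right)\le\eta\left(\nu-\tfrac12t\right). \tag{3.5}$$

Now (2.2) gives $Gb=\delta(u-\frac12\eta b)-p$. Therefore

$$2\,\mathrm{tr}(GD)=4\delta|u|^2-\delta\eta t-4u^Tp,\qquad \|D\|_F^2=2|b|^2|u|^2+\tfrac12t^2.$$

We add these and use $4\delta+2|b|^2=2m/\eta$, the inequality $-4u^Tp\le|p|^2+4|u|^2$, and (3.5). The result is

$$\|G+D\|_F^2-\|G\|_F^2\le2m\nu+\left(\tfrac12t^2-mt\right)-\delta\eta t+|p|^2+4\eta\nu-2\eta t.$$

Here $\frac12t^2-mt=2r^2-\frac12m^2\le2r^2$. Also, by (3.4),

$$-\delta\eta t\le-2(\delta\eta)^2+2\delta\eta r\le\tfrac12r^2.$$

We substitute these bounds into

$$\Phi(H_+)-\Phi(H_c)=\eta^2-h^2+2\eta\nu-2|p|^2+\|G+D\|_F^2-\|G\|_F^2-14M(\eta-h+t)$$

and use $|H_cs|^2=h^2+|p|^2$ and $t=m-2r$. This gives

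$$\begin{aligned}\Phi(H_+)-\Phi(H_c)\le{}&-|H_cs|^2+(\eta^2+6\eta\nu)+\tfrac52r^2+14M(h-\eta)\\&+2m(\nu-7M-\eta)+4(7M+\eta)r.\end{aligned}$$

The term containing $m$ is negative. Furthermore, $\eta^2+6\eta\nu\le6M\eta$, $r^2\le Mh$, and

$$4(7M+\eta)r\le32M\sqrt{h\eta}\le M(7\eta+37h).$$

Thus

$$\Phi(H_+)-\Phi(H_c)\le-|H_cs|^2-M\eta+54Mh.$$

Since $h=|H_cs|\cos\theta$, maximizing over $|H_cs|$ gives (3.3). ∎

**Theorem 3.2:** Let $f$ be convex and twice continuously differentiable. Suppose that $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded and that $\nabla^2f\preceq MI$ on $\Omega$. Let $H_0$ be symmetric and positive definite, let (3.1)–(3.2) hold, and set $\eta_k=y_k^Ts_k/|s_k|^2$ and $f_*=\min f$.

(a) If $\sum\eta_k=\infty$, then $f(x_k)\to f_*$.

(b) If $\nabla^2f\succeq\mu I$ on $\Omega$ for some $\mu>0$, and $\kappa=M/\mu$, then for every $k$,

$$f(x_k)-f_*\le(f(x_0)-f_*)\exp\left[-\frac{2c_1(1-c_2)}{729\,\kappa}\left(\frac k\kappa-\Big\|\frac{H_0}M-7I\Big\|_F^2\right)\right].$$

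In particular, $x_k$ converges r-linearly to the minimizer.

**Proof:** We have $y_k=\bar A_ks_k$, where $\bar A_k$ is the mean Hessian along the step. Since $0\preceq\bar A_k\preceq MI$, it follows that $|y_k|^2\le My_k^Ts_k$. The angle $\theta_k$ of Lemma 3.1 is the angle between $s_k$ and $-g_k$. Summing (3.3) gives

$$\sum_{j<k}\cos^2\theta_j\ge\frac1{729M^2}\Big(M\sum_{j<k}\eta_j-\Phi(H_0)\Big). \tag{3.6}$$

The rest is standard. By (3.2), $M|s_k|^2\ge y_k^Ts_k\ge(1-c_2)|g_k||s_k|\cos\theta_k$, and so

$$f(x_k)-f(x_{k+1})\ge\frac{c_1(1-c_2)}M|g_k|^2\cos^2\theta_k.$$

In case (a), (3.6) now forces $\liminf|g_k|=0$. This gives the result, since $f$ is convex, $\Omega$ is bounded and $f(x_k)$ decreases.

In case (b), $|g_k|^2\ge2\mu(f(x_k)-f_*)$. Hence step $k$ multiplies $f-f_*$ by at most $\exp(-2c_1(1-c_2)\cos^2\theta_k/\kappa)$. Now apply (3.6) with $\eta_j\ge\mu$. ∎

## 4. A Nonstationary Limit for a Convex Polynomial

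Theorem 3.2 leaves one way for the method to fail on a convex function: the curvatures $\eta_k$ may be summable. In this section, we show that such a failure occurs. Let

$$f(\xi_1,\xi_2,\xi_3)=\frac{\xi_1^4}4+\frac{K\xi_1^6}6+\frac{K^2\xi_1^8}8+\frac{\xi_2^2+\xi_3^2}2,\qquad K=-2000. \tag{4.1}$$

Since $3+5a+7a^2>0$ for all real $a$, this function is strictly convex. Its level sets are bounded, and its only stationary point is the origin.

**Theorem 4.1:** There are $x_0\in R^3$ and a symmetric positive definite $H_0$ for which iteration (3.1), applied to (4.1) with exact line searches, converges to $(0,0,1)$. Every step satisfies (3.2) for all $c_1\le0.47$ and all $c_2$.

The idea is that the iterates zigzag toward the degenerate minimum in the first two variables, while $H_k$ approaches singularity so quickly that the third variable hardly moves. The coefficient $K$ controls the rate at which $\det H_k$ falls.

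We first describe the zigzag. Let $\rho=0.6823278\ldots$ be the real root of $\rho^3+\rho=1$. For constants $U$ and $V$, small $\epsilon>0$, and $\epsilon_j=\rho^j\epsilon$, define the points

$$a_j=\big(\epsilon_j(1+U\epsilon_j^2),\ (-1)^j\rho^{5/2}\epsilon_j^2(1+V\epsilon_j^2)\big),\qquad j=-1,0,1.$$

Let $\bar g_j$ be the gradient of $f(\cdot,\cdot,0)$ at $a_j$. For $j=-1,0$, let

$$\bar s_j=a_{j+1}-a_j,\qquad\bar y_j=\bar g_{j+1}-\bar g_j,\qquad\ell_j=\pm\bar y_j/\sqrt{\bar y_j^T\bar s_j},$$

with the sign that makes the second component of $\ell_j$ positive.

**Lemma 4.2:** The constants $U$ and $V$ can be chosen so that

$$\bar g_1^T\bar s_0=O(\epsilon^8),\qquad\bar y_{-1}^T\bar s_0=O(\epsilon^8), \tag{4.2}$$

and

$$\delta_*:=\lim_{\epsilon\to0}\frac{\ell_{-1}^T(\ell_0-\ell_{-1})}{\bar y_0^T\bar s_0/|\bar s_0|^2}>\rho^{-4}.$$

**Proof:** Set

$$Z=3U+K,\quad U'=U/\rho^2,\quad V'=(\rho+\rho^5)V,\quad Z'=(\rho^{-1}-\rho^4)Z.$$

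We work up to a factor $1+O(\epsilon^4)$ in each component. The first component of $\bar g_j$ is $\epsilon_j^3(1+Z\epsilon_j^2)$. Using $1-\rho=\rho^3$ and $1+\rho^2=1/\rho$, we find

$$\begin{aligned}-\bar s_j&=\big(\rho^3\epsilon_j(1+U'\epsilon_j^2),\ (-1)^j\rho^{3/2}\epsilon_j^2(1+V'\epsilon_j^2)\big),\\-\bar y_j&=\big(\rho\,\epsilon_j^3(1+Z'\epsilon_j^2),\ (-1)^j\rho^{3/2}\epsilon_j^2(1+V'\epsilon_j^2)\big).\end{aligned}$$

The terms of order $\epsilon^4$ in (4.2) cancel. Those of order $\epsilon^6$ cancel if

$$\rho^2Z+U'=\rho^2V+V',\qquad Z'+\rho^2U'=(1+\rho^2)V'.$$

These equations give

$$Z=\frac{\rho+\rho^5-\rho^4}{\rho^{-1}-2\rho^4}\,V\approx0.59441V,\qquad U\approx0.47444V.$$

Then $K=Z-3U\approx-0.82891V$ determines $V\approx2412.8$, and

$$e:=U'+Z'-2V'=\rho^2(1-\rho^2)(V-Z)\approx243.5.$$

The expansions also give

$$\ell_j=\frac1{\sqrt{1+\rho}}\Big((-1)^j\rho^{-1/2}\epsilon_j+O(\epsilon^3),\ \ 1-\frac{\rho\,e\,\epsilon_j^2}{2(1+\rho)}+O(\epsilon^4)\Big)$$

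and $\bar y_0^T\bar s_0/|\bar s_0|^2=(1+\rho)\rho^{-3}\epsilon^2+O(\epsilon^4)$. Therefore

$$\delta_*=\frac1{1+\rho}\Big(\frac{e\rho^5}{2(1+\rho)}-1\Big)\approx5.77,$$

while $\rho^{-4}\approx4.61$. ∎

Next we introduce coordinates in which the zigzag becomes a fixed point. To $X=(\epsilon,\Gamma,X_1,\dots,X_8)$ we associate the pair

$$x=\begin{pmatrix}\epsilon+X_1\epsilon^3\\\rho^{5/2}\epsilon^2+X_2\epsilon^4\\1+X_3\end{pmatrix},\qquad H=\begin{pmatrix}\gamma+m^TCm&-m^TC\\-Cm&C\end{pmatrix}, \tag{4.3}$$

where

$$\gamma=\Gamma\epsilon^8,\qquad m=\begin{pmatrix}\rho^{-3/2}\epsilon+X_4\epsilon^3\\X_5\epsilon^5\end{pmatrix},\qquad C=\begin{pmatrix}\frac1{1+\rho}+X_6\epsilon^2&X_7\epsilon^4\\X_7\epsilon^4&1+X_8\end{pmatrix}.$$

Note that $\det H=\gamma\det C$. The pair $x=(a_0,1)$, $H=\ell_{-1}\ell_{-1}^T\oplus1$ has this form, with $\Gamma=X_3=X_5=X_7=X_8=0$. Its coordinates $X(\epsilon)$ are analytic at $\epsilon=0$, and we set $X_*=X(0)$. Near $X_*$, the matrix $H$ is positive definite whenever $\epsilon,\Gamma>0$.

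**Lemma 4.3:** There is a real analytic map $\Psi$, defined near $X_*$ and fixing $X_*$, with the following properties. For $\epsilon,\Gamma>0$, it represents one iteration with an exact line search, followed by the reflection $\xi_2\to-\xi_2$. Its first two components are

$$\epsilon_+=\rho\epsilon,\qquad\Gamma_+=\chi(X)\Gamma,$$

where $\chi$ is analytic and $\chi(X_*)=(\rho^4\delta_*)^{-2}$.

**Proof:** In this proof, $O(\epsilon^j)$ means $\epsilon^j$ times an analytic function of the variables in use. We will write the iteration as a sequence of formulas that make sense for either sign of $\Gamma$ and $\epsilon$.

*The step.* Write $g=\nabla f(x)=(g_1,g')$ with $g'\in R^2$. Then $g_1+m^Tg'=(1+\rho)\epsilon^3+O(\epsilon^5)$. Set

$$\lambda=\frac\gamma{g_1+m^Tg'}=O(\epsilon^5),\qquad\sigma=m+\lambda C^{-1}g',\qquad d=\begin{pmatrix}1\\\sigma\end{pmatrix}.$$

Multiplication shows that $Hd=\lambda g$, so $d$ spans the search line. Also $\sigma=(\rho^{-3/2}\epsilon+O(\epsilon^3),\,O(\epsilon^5))$. The line search equation is

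$$0=\epsilon^{-3}\nabla f(x+\epsilon\tau d)^Td=(1+\tau)^3+\rho+\rho^{-3}\tau+O(\epsilon^2). \tag{4.4}$$

At $\epsilon=0$ it has the simple root $\tau=-\rho^3$. By the implicit function theorem, $\tau=-\rho^3+O(\epsilon^2)$, and

$$x_+=\big(\rho\epsilon+O(\epsilon^3),\ -\rho^{5/2}(\rho\epsilon)^2+O(\epsilon^4),\ 1+X_3+O(\epsilon^6)\big). \tag{4.5}$$

The normalized secant pair is

$$s=\frac d{|d|},\qquad y=\frac1{|d|}\begin{pmatrix}\rho^{-2}\epsilon^2+O(\epsilon^4)\\\sigma\end{pmatrix},\qquad\eta=(1+\rho)\rho^{-3}\epsilon^2+O(\epsilon^4).$$

*The scalar equation.* We express $G,p,q,b$ in the orthonormal basis of $s^\perp$ formed by the columns of

$$E=\begin{pmatrix}-\sigma^T\\I\end{pmatrix}(I+\sigma\sigma^T)^{-1/2}.$$

Then $G=N^TCN+O(\epsilon^{10})$, where $N=(I+m\sigma^T)(I+\sigma\sigma^T)^{-1/2}$. From this and $Hd=\lambda g$,

$$G=\begin{pmatrix}\frac1{1+\rho}+O(\epsilon^2)&O(\epsilon^4)\\O(\epsilon^4)&1+X_8+O(\epsilon^2)\end{pmatrix},\quad q=(1+O(\epsilon^2))\sigma,\quad p=O(\epsilon^5),\quad h=O(\epsilon^8).$$

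Call a vector *thin* if it has the form $(O(\epsilon),O(\epsilon^5))$. The vectors $\sigma$, $p$ and $q$ are thin. So is $b=(G+\delta\eta I)^{-1}(\delta q-p)$, for $\delta$ near $\delta_*$. Substituting $b$ into (2.3) and dividing by $\delta^2$ gives

$$q^TG^{-1}q-\eta-2\delta\eta|G^{-1}q|^2+O(\epsilon^6)=0.$$

The terms of order $\epsilon^2$ in $q^TG^{-1}q$ and $\eta$ agree, and their difference is $\epsilon^4\omega(X)$ with $\omega$ analytic. The equation is therefore

$$\omega(X)-2(1+\rho)^3\rho^{-6}\delta+O(\epsilon^2)=0. \tag{4.6}$$

To identify its root at $X_*$, consider $X=X(\epsilon)$. There $\lambda=0$, and $s$ lies in the plane of the first two variables and is orthogonal to $\ell_{-1}$. By the second relation in (4.2), the slopes of $s$ and $\bar s_0$ agree up to a factor $1+O(\epsilon^4)$. By the first relation and the simplicity of the root of (4.4), so do the step lengths. Thus the first two components of $x_+$ and of $\ell=y/\sqrt\eta$ agree with those of $a_1$ and $\ell_0$ up to such factors.

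Within the plane, $h=p=0$, $G=|\ell_{-1}|^2$ and $q=\ell_{-1}^Ty/|\ell_{-1}|$. Hence (2.2)–(2.3) is solved by

$$\delta=\ell_{-1}^T(\ell-\ell_{-1})/\eta,$$

which tends to $\delta_*$. So $\delta_*$ is the root of (4.6) at $X_*$. It is simple, and it extends to an analytic root $\delta(X)>0$.

*The new matrix.* Let $H_+=THT$, and define $\gamma_+,m_+,C_+$ from $H_+$ by the block form in (4.3). By Lemma 2.1,

$$H_+-H=(\eta-h)ss^T+E(q-p)s^T+s(q-p)^TE^T+E(bq^T+qb^T-\eta bb^T)E^T.$$

The trailing $2\times2$ block is a combination, with analytic coefficients, of outer products of thin vectors. Therefore

$$C_+=C+\begin{pmatrix}O(\epsilon^2)&O(\epsilon^6)\\O(\epsilon^6)&O(\epsilon^{10})\end{pmatrix}.$$

The last two rows of $H_+s=y$ say that $C_+(\sigma-m_+)=\sigma$. Together with $\det T=1/\delta$, this gives

$$m_+=\begin{pmatrix}-\rho^{-3/2}(\rho\epsilon)+O(\epsilon^3)\\O(\epsilon^5)\end{pmatrix},\qquad\gamma_+=\frac{\gamma\det C}{\delta^2\det C_+}.$$

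These formulas and (4.5) show that the reflected pair has the form (4.3), with $\epsilon_+=\rho\epsilon$ and with coordinates $\Psi(X)$ analytic in $X$. In particular, $\chi=\det C/(\rho^8\delta^2\det C_+)$.

When $\epsilon,\Gamma>0$, both the minimizer on the line and the solution to (2.2)–(2.3) are unique, so our formulas describe the actual iteration.

Finally, at $X=X(\epsilon)$, the matrix $THT$ is the direct sum of a rank-one matrix and $1$. By the secant equation it equals $\ell\ell^T\oplus1$. Our comparison with $a_1$ and $\ell_0$ then gives $\Psi(X(\epsilon))=X(\rho\epsilon)+O(\epsilon^2)$, and so $\Psi(X_*)=X_*$. ∎

**Proof of Theorem 4.1:** By Lemma 4.3, the coordinate functionals $\epsilon$ and $\Gamma$ are left eigenvectors of $\Psi'(X_*)$. Their eigenvalues are $\rho$ and $(\rho^4\delta_*)^{-2}$, both in $(0,1)$ by Lemma 4.2. Lemma A.1 of the appendix provides an orbit of $\Psi$ that starts with $\epsilon,\Gamma>0$, stays as close to $X_*$ as we like, and converges to $X_*$. Both coordinates remain positive along the orbit.

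Since $f$ and the update are invariant under the reflection, undoing the reflections gives a sequence generated by (3.1). By (4.3), it converges to $(0,0,1)$.

The second Wolfe condition holds because the line searches are exact. The first holds because, by (4.3) and (4.5),

$$\frac{f(x)-f(x_+)}{-g^T(x_+-x)}=\frac{(1-\rho^4)(\frac14+\frac12\rho^5)}{\rho^3(1+\rho)}+O(\epsilon^2),$$

and the constant on the right exceeds $0.474$. ∎

Three variables are needed for an example with exact line searches. In two variables, the relation $y_k^Ts_{k+1}=0$ determines each new search line, so the iterates are those of the DFP method and [11] applies. We do not claim that the starting data of Theorem 4.1 are typical.

## 5. The Broyden Class from Weighted Least Change Factors

Finally we consider the problem

$$\min_J\|W(J-L_c)\|_F\quad\text{subject to}\quad JJ^Ts=y, \tag{5.1}$$

where $W$ is nonsingular. The outcome of the BFGS procedure of [7] does not depend on such a weight, but the solution to (5.1) does. Problem (5.1) is (1.1) for the data $WL_c$, $W^{-T}s$ and $Wy$. Thus Theorem 2.2 solves it, and Theorem 3.2 applies to any fixed $W$ after a change of variables.

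We call $W$ a *secant weight* if $W^TWy=s$. These are the weights singled out in [7], and for each of them the least change to $H_c$ itself is the DFP update. Write $H_{DFP}$ and $H_{BFGS}$ for the two standard updates of $H_c$. Both are invariant under linear changes of variables, and

$$\det H_{BFGS}=\frac{y^Ts}{s^TH_cs}\det H_c,\qquad\det H_{DFP}=\frac{y^TH_c^{-1}y}{y^Ts}\det H_c. \tag{5.2}$$

**Theorem 5.1:** Let the hypotheses of Theorem 2.2 hold, and let $H_+$ come from (5.1) with a secant weight. Then, for some vector $z$,

$$H_+=H_{DFP}-zz^T,\qquad\det H_+\ge\det H_{BFGS}. \tag{5.3}$$

Suppose also that $H_cs$ is not parallel to $y$. Then $H_+$ is neither $H_{BFGS}$ nor $H_{DFP}$, but every matrix $(1-\phi)H_{BFGS}+\phi H_{DFP}$ with $0<\phi<1$ results from some secant weight.

**Proof:** After the change of variables, $W=I$ and $y=s$, and we take $|s|=1$. Then $\eta=1$, $q=0$, and

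$$H_{DFP}=G+ss^T,\qquad H_{BFGS}=H_{DFP}-pp^T/h.$$

By (2.4), $H_+=H_{DFP}-bb^T$. By (2.5), $|b|^2+2\delta=F(b)\le F(0)=2\sqrt h$. Hence $\delta^2\le h$, which proves (5.3). If $p\ne0$, then $b\ne0$ by (2.2), and so $H_+\ne H_{DFP}$ and $\det H_+>\det H_{BFGS}$.

For the last statement, regard $G$ as an operator on $s^\perp$, and let $a=p^TG^{-1}p\in(0,h)$. Given $\beta\in(0,1)$, set

$$\delta=\sqrt{h-(1-\beta^2)a},\qquad t=\frac\beta{(1-\beta)\delta}.$$

Take the secant weight that fixes $s$ and acts as $(tG)^{-1/2}$ on $s^\perp$. In the new variables, $G=I/t$ and $|p|^2=a/t$, and substitution shows that $\delta$ and $b=-\beta p/\delta$ satisfy (2.2)–(2.3). The update therefore has

$$1-\phi=\frac{h\beta^2}{h-(1-\beta^2)a},$$

which takes every value in $(0,1)$. ∎

The two relations (5.3) are enough to carry over the argument that Byrd and Nocedal [3] gave for the BFGS. No bound on the weights is needed.

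**Theorem 5.2:** Let $A$ and $H_0$ be symmetric and positive definite. Let $s_k,y_k$ be any vectors with $y_k^Ts_k>0$ and $\sum|y_k-As_k|/|s_k|<\infty$. If each $H_{k+1}$ is obtained from $H_k$ by (5.1) with some secant weight, then $H_k$ and $H_k^{-1}$ are bounded, and

$$|(H_k-A)s_k|/|s_k|\to0. \tag{5.4}$$

**Proof:** We may assume that $A=I$ and $|s_k|=1$. Let $e_k=|y_k-s_k|$, $h_k=s_k^TH_ks_k$, and $\psi(H)=\mathrm{tr}\,H-\ln\det H$. Note that $\psi(H)\ge\max(1,\frac12\mathrm{tr}\,H)$. For large $k$, the trace of the DFP update of $H_k$ is

$$\mathrm{tr}\,H_k-h_k+1+O\big(e_k(1+\mathrm{tr}\,H_k)\big).$$

By (5.2) and (5.3), there is a constant $c$ such that

$$\psi(H_{k+1})\le(1+ce_k)\psi(H_k)-(h_k-1-\ln h_k)-|z_k|^2-\ln\frac{\det H_{k+1}}{\det H_{BFGS}}.$$

The three subtracted terms are nonnegative, and $\sum e_k<\infty$. Hence $\psi(H_k)$ is bounded, which bounds $H_k$ and $H_k^{-1}$, and all three terms tend to zero.

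It follows that $h_k\to1$ and $\det H_{DFP}/\det H_{BFGS}\to1$. By (5.2), $y_k^TH_k^{-1}y_k\to1$. Therefore $(y_k-H_ks_k)^TH_k^{-1}(y_k-H_ks_k)\to0$, which gives (5.4). ∎

With $A$ the Hessian at the solution, (5.4) is the condition of Dennis and Moré [5] for q-superlinear convergence. Our last result shows that Theorem 5.2 is false for $W=I$, even with exact quadratic data.

**Theorem 5.3:** There are a symmetric positive definite $A\in R^{3\times3}$, a prescribed sequence of steps $s_k$ of period four with $y_k=As_k$, and a nonempty open set of positive definite initial matrices, for which the unweighted least change factor updates approach a cycle of rank-one matrices and (5.4) fails.

**Proof:** For $j=1,\dots,4$, let $R_j=I+\beta_j(1,t_j)^T(1,t_j)\in R^{2\times2}$, where

$$(\beta_j,t_j)=(1,1),\quad(-\tfrac2{21},3),\quad(-\tfrac{20}{21},0),\quad(\tfrac1{21},t).$$

Each $R_j$ is positive definite, and $\sum\beta_j=0$. The $(2,2)$ entry of $R_3R_2R_1$ is zero. Hence the trace of $R=R_4R_3R_2R_1$ is $O(t)$ as $t\to\infty$, while its determinant grows like $t^2$. Fix $t>3$ so that $\det R>1+|\mathrm{tr}\,R|$. Both eigenvalues of $R$ then lie outside the closed unit disk.

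Take subscripts modulo four. Let $a_j=8(\beta_1+\dots+\beta_j)$ and, for large $\Lambda$, set

$$A=\mathrm{diag}(\Lambda^2,1,\Lambda^{-2}),\qquad s_j=\frac1{\sqrt2}\left(\frac{\sqrt{\Lambda^2+a_j}}{\Lambda^2},\ \sqrt{1-\frac{a_j+t_j^2}{\Lambda^2}},\ t_j\right)^T.$$

Then $y_j^Ts_j=1$. With $d_j=y_j-y_{j-1}$, define

$$S_j=I-d_js_j^T-s_jd_j^T+(d_j^Ty_j)s_js_j^T,$$

so that $S_jy_j=y_{j-1}$. As $\Lambda\to\infty$, we have $d_j\to0$ and $d_j^Ty_j\to2\beta_j$, and therefore $S_j\to1\oplus R_j$. Fix $\Lambda$ so large that each $T_j=S_j^{-1}$ is positive definite, consecutive steps are not parallel, and $B=T_4T_3T_2T_1$ has two eigenvalues in the open unit disk. The third eigenvalue is $1$, since $By_4=y_4$.

By Lemma 2.1, $T_j$ has the form (2.1) for the normalized step $s_j$, and it solves (2.2)–(2.3) for $H_c=y_{j-1}y_{j-1}^T$. At this solution $w^TH_cw>0$, so (2.5) is smooth nearby and has a positive definite Hessian. By the implicit function theorem, the update of a nearby positive definite matrix $y_{j-1}y_{j-1}^T+N$ uses $T=T_j+O(\|N\|)$.

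Write the updated matrix as $y_jy_j^T+N_+$, and let $\Pi_j=I-y_js_j^T$. Since $N_+s_j=0$ and $\Pi_jT_jy_{j-1}=\Pi_jy_j=0$,

$$N_+=\Pi_jH_+\Pi_j^T=(\Pi_jT_j)N(\Pi_jT_j)^T+O(\|N\|^2).$$

Also $\Pi_jT_j\Pi_{j-1}=\Pi_jT_j$. Thus four updates send $N$ to $(\Pi_4B)N(\Pi_4B)^T+O(\|N\|^2)$. The matrix $\Pi_4B$ annihilates $y_4$ and agrees with $B$ modulo $y_4$, so its spectral radius is less than one.

Hence $N\to0$ for every positive definite initial matrix near $y_4y_4^T$. The residual $(H-A)s_j$ before step $j$ of the cycle tends to $(y_{j-1}^Ts_j)y_{j-1}-y_j\ne0$. ∎

The steps in Theorem 5.3 are not generated by (3.1), so it does not disprove superlinear convergence of the unweighted method. It does show that any proof would have to use the relation between $s_k$ and $H_k$.

## Appendix: Convergent orbits near a fixed point

The following is a standard consequence of the stable manifold theorem. We include the usual Lyapunov–Perron argument to make clear that the derivative need not be invertible or hyperbolic.

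**Lemma A.1:** Let $\Psi$ be continuously differentiable near $0\in R^N$, with $\Psi(0)=0$ and $B=\Psi'(0)$. Let $\varphi_1,\varphi_2$ be independent linear functionals with $\varphi_iB=\lambda_i\varphi_i$ and $|\lambda_i|<1$. Then every neighborhood of $0$ contains an orbit $X_{k+1}=\Psi(X_k)$ with $X_k\to0$ and $\varphi_1(X_0),\varphi_2(X_0)>0$.

**Proof:** Let $\Pi$ be the spectral projection of $B$ for its eigenvalues in the open unit disk, and choose $r<1$ larger than their moduli. On the range of $\Pi'=I-\Pi$, the matrix $B$ is invertible and its negative powers grow at most polynomially. Also $\varphi_i\Pi'=0$, so there are arbitrarily small $v$ in the range of $\Pi$ with $\varphi_1(v),\varphi_2(v)>0$.

Let $R(X)=\Psi(X)-BX$, and consider the equations

$$X_k=B^kv+\sum_{j<k}B^{k-1-j}\Pi R(X_j)-\sum_{j\ge k}B^{k-1-j}\Pi'R(X_j),\qquad k\ge0.$$

In the norm $\sup_kr^{-k}|X_k|$, the two sums are bounded linear operators applied to the sequence $R(X_j)$. The Lipschitz constant of $R$ on a ball about $0$ tends to zero with the radius. Thus, for any sufficiently small ball of sequences and sufficiently small $v$, the right side is a contraction of that ball into itself.

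Its fixed point satisfies $X_{k+1}=BX_k+R(X_k)$ and $X_k\to0$. Since $X_0-v$ is in the range of $\Pi'$, we have $\varphi_i(X_0)=\varphi_i(v)>0$. ∎
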